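# Feature aggregation without a tree for high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Equi-sparse regression merges predictors that share an effect, and the admissible groups are usually taken from a tree. We allow an arbitrary list of $L$ overlapping candidate groups, an unknown $K$ of which partition the $p$ predictors and carry constant effects. Searching over such partitions is NP-hard. In an example with $K=4$, the natural extensions of two standard convex penalties need at least $p$ observations. We show that the problem can nevertheless be solved in polynomial time, by penalizing within-group variability with weights that form a fractional partition and are learned from the data.

For sub-Gaussian designs with well-conditioned covariance, order $K\log(eL/K)$ observations suffice and the squared error is of order $\sigma^2K\log(eL/K)/n$. This rate is optimal for the worst list, and its logarithm disappears for trees. Under a separation condition, the only local minimizer of our criterion is least squares on the true groups. For logistic regression with bounded coefficients and compositional predictors satisfying a second-moment condition, the excess risk is of order $K\log(eL)/n$, however rare individual features are.

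## 1 Introduction

A microbiome study records, for each subject, the share of sequencing reads belonging to each of $p$ taxa. Most taxa appear too seldom for their effects on a trait to be estimated separately, so analysts add up related taxa and regress on the sums. This amounts to assuming that the coefficient vector is constant on the groups of a partition, a structure called equi-sparsity (She, 2010). With $K$ known groups and noise variance $\sigma^2$, least squares has prediction error of order $\sigma^2K/n$. The aim of feature aggregation is to approach this error when the groups are unknown.

Current methods choose the groups from the clades of one tree. Yan and Bien (2021) and Li, Li and Chen (2023) attach latent coefficients to the nodes and make them sparse. Fu, Molstad and Zou (2025), henceforth FMZ, penalize the variability of the coefficients within each clade. Recent nonparametric and time series versions also use a tree (Manage, Wang and Wells, 2026; Corillon, Smeekes and Wilms, 2026).

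Prior knowledge often has a different form. Taxonomy, phylogeny and metabolic function suggest groups that cross one another. If each taxon is measured repeatedly, a natural group is a clade during a time window, and these groups also cross. FMZ point out that group-wise fusion makes sense beyond trees, but their algorithm and theory are developed for nested groups. Is the tree what makes aggregation tractable, or can one aggregate efficiently over any list of groups?

Two lines of work bear on this question. The first assumes that each coefficient is observed directly, with noise. Dynamic programming then handles recursive partitions (Donoho, 1997; Chatterjee and Goswami, 2021). The closest result to ours is Theorem 3.1 of Chatterjee and Goswami (2022), which uses sleeping experts to handle an arbitrary list. It relies on the loss being a sum over coordinates, which fails in regression with $n<p$.

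The second line is model-based compressed sensing. It allows $n<p$ and gives logarithm-free sample sizes for tree-sparse wavelet expansions (Baraniuk et al., 2010). It requires an algorithm for exact or approximate projection onto the model (Davenport, Needell and Wakin, 2013; Hegde, Indyk and Schmidt, 2015), and exact projection is NP-hard in our setting. Guarantees for graph-guided methods, such as that of Xu and Fan (2021), depend on the number of edges between groups, which can far exceed $K$. We know of no polynomial-time method that attains the rate of exhaustive search for an arbitrary list when $n<p$.

We give such a method. It solves a short sequence of convex programs and needs no pilot estimator. We prove three results, each valid for every list.

1. **Estimation.** For well-conditioned sub-Gaussian designs and $n\gtrsim K\log(eL/K)$, it satisfies an oracle inequality with leading constant one and remainder of order $\sigma^2K\log(eL/K)/n$ (Theorem 5.1).
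2. **Selection.** For the same designs and $n\gtrsim K\log(eL)$, it recovers the true groups exactly when their effects are separated by a large enough multiple of $\sigma\sqrt{\log(eL)/n}$ (Theorem 5.2).
3. **Rare features.** In logistic regression with bounded coefficients, it attains the rate $K\log(eL)/n$ for compositional predictors under a second-moment condition. No lower bound on abundances is needed (Theorem 5.3).

Throughout, the true groups must exhaust the features, so a feature left on its own counts as a group.

Section 2 sets the benchmark. Section 3 introduces the method and shows that existing penalties can fail. Section 4 treats computation and Section 5 states the statistical results. Proofs are in the Appendix.

## 2 Benefits of aggregation without a tree

Let $\mathcal G$ be a list of $L$ distinct nonempty subsets of $[p]=\{1,\dots,p\}$. Write $\mathbf 1_A$ for the indicator of $A$, and $b_A$ for the vector $b$ set to zero outside $A$. Let $D_Ab$ be $b_A$ centered on $A$, so that $\|D_Ab\|=\min_c\|c\mathbf 1_A-b_A\|$ in the Euclidean norm. On $\mathbb R^n$, put $\langle v,v'\rangle_n=\langle v,v'\rangle/n$ and $\|v\|_n^2=\|v\|^2/n$.

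**Definition 2.1 (Aggregating set).** A subfamily $\mathcal B\subset\mathcal G$ is an *aggregating set* if it partitions $[p]$. We write $\mathcal V_{\mathcal B}$ for the space of vectors that are constant on each group of $\mathcal B$.

We call $\mathcal G$ a *forest* if any two of its groups are nested or disjoint. In that case Definition 2.1 is the one used by Yan and Bien (2021) and FMZ.

Suppose $y=X\beta^*+\epsilon$, with $\beta^*\in\mathcal V_{\mathcal B}$ and $|\mathcal B|\le K$. There are at most $(eL/K)^K$ such aggregating sets. Under Gaussian noise, exhaustive search therefore has prediction error at most of order $\sigma^2K\log(eL/K)/n$ (Birgé and Massart, 2001). Enlarging a tree to a polynomially longer list thus costs at most a logarithm. In general this cost is unavoidable.

**Proposition 2.1.** *Let $K$ be even and $q=2^d\ge4$. There is a list with $L=K(q-1)$ such that, when $X$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$,*
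$$\inf_{\hat\beta}\ \sup_{|\mathcal B|=K,\ \beta^*\in\mathcal V_{\mathcal B}}\mathbb E\|\hat\beta-\beta^*\|^2\ge c_0\,\frac{\sigma^2K\log(eL/K)}{n},$$
*where $c_0>0$ is an absolute constant.*

The obstacle is computational. Suppose $\mathcal G$ consists of the singletons and some triples. Deciding whether it has an aggregating set of size $p/3$ is the NP-complete problem of exact cover by 3-sets (Garey and Johnson, 1979). So even finding a feasible point for the exhaustive search is hard.

## 3 Methodology

### 3.1 Regularization over fractional partitions

We relax the choice of partition, as is classical in set partitioning (Balas and Padberg, 1976), and keep one value for each group.

**Definition 3.1 (Fractional aggregation).** A *fractional aggregation* $z=(w,c)$ assigns to each $A\in\mathcal G$ a weight $w_A\ge0$ and a value $c_A\in\mathbb R$, subject to $\sum_Aw_A\mathbf 1_A=\mathbf 1_{[p]}$.

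Its coefficient vector, its size and its discrepancy from a vector $b$ are
$$\beta(z)=\sum_Aw_Ac_A\mathbf 1_A,\qquad N(z)=\sum_Aw_A,\qquad \mathcal E(z;b)=\sum_Aw_A\|c_A\mathbf 1_A-b_A\|^2 .$$
For each feature, the weights of the groups containing it form a probability distribution. Hence $w_A\le1$ and $N(z)\ge1$. The bias–variance decomposition, applied to each feature, gives
$$\mathcal E(z;b)=V(z)+\|\beta(z)-b\|^2,\qquad V(z):=\mathcal E(z;\beta(z)).\tag{3.1}$$
Thus $V(z)$ measures how much overlapping groups disagree about their common features.

Fix an integer $k\le L$ that is at least the size of some aggregating set, and let $\mathcal Z_k=\{z:N(z)\le k\}$. Given a convex loss $g$ and tuning parameters $\rho>0$ and $\lambda\ge0$, our criterion is
$$J(z)=g(\beta(z))+\rho V(z)+\lambda N(z),\qquad z\in\mathcal Z_k.\tag{3.2}$$
If $w$ is the indicator of an aggregating set $\mathcal B$, then $V(z)=0$ and $J$ is the aggregated loss plus $\lambda|\mathcal B|$. Exact aggregations are not shrunk.

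The link with FMZ is the identity $\min_c\mathcal E((w,c);b)=\sum_Aw_A\|D_Ab\|^2$. We use their measure of within-group variability, square it, and let the data choose the weights. Penalizing the variance of a mixture is also the idea of $Q$-aggregation (Dai, Rigollet and Zhang, 2012). Here, however, $w$ need not be a mixture of aggregating sets.

### 3.2 Connection to overparameterize-regularize methods

With equal weights, the penalty of Yan and Bien (2021) extends to a general list as
$$\Omega_{\rm lat}(\beta)=\min\Big\{\sum_A|\gamma_A|:\ \beta=\gamma_0\mathbf 1_{[p]}+\sum_A\gamma_A\mathbf 1_A\Big\}.$$
It can fail even when there is no noise and all groups have the same size.

**Example 3.1.** Identify $[p]$ with $\mathbb F_2^d$, where $p=2^d\ge8$. Let $\mathcal G$ consist of all affine subspaces of codimension two, so that $L\le p^2$. For $a\ne0$, the vector $\chi_a(j)=(-1)^{a\cdot j}$ is constant on the groups of an aggregating set of size four. Let $X$ have independent $N(0,1)$ entries. We say that a penalty *recovers* $\chi_a$ if $\chi_a$ minimizes it subject to $X\beta=X\chi_a$.

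**Proposition 3.1.** *In Example 3.1 with $n<p$, the probability that $\Omega_{\rm lat}$ recovers $\chi_a$ is zero for every $a\neq0$.*

### 3.3 Connection to direct regularization methods

The FMZ penalty extends as $\Omega_\omega(\beta)=\sum_A\omega_A\|D_A\beta\|$. No fixed choice of weights makes it succeed in this example.

**Proposition 3.2.** *In Example 3.1, let $\omega\ne0$ be any deterministic nonnegative weights. There is an $a\ne0$ such that, for each $n<p$, the probability that $\Omega_\omega$ recovers $\chi_a$ is at most $C/\sqrt p$, where $C$ is an absolute constant.*

By Theorem 5.1 below, our method recovers any given $\chi_a$ with high probability from $O(\log p)$ observations.

## 4 Computation

### 4.1 Overview

We use the coordinates $(w,\theta)$, where $\theta_A=w_Ac_A$. All averages, neighborhoods and statements about convexity refer to these coordinates. In them $\mathcal Z_k$ is convex, $\beta(z)$ and $N(z)$ are linear, and
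$$\mathcal E(z;b)=\sum_A|A|\,\frac{\theta_A^2}{w_A}-2\langle\beta(z),b\rangle+\|b\|^2\qquad(0/0:=0)$$
is convex in $z$. This is the perspective transformation, which Dong, Chen and Linderoth (2015) relate to concave penalties for sparsity.

The penalty $V$ is not convex in general. By (3.1), $\mathcal E(\cdot\,;b)$ majorizes it, with equality where $\beta(z)=b$. We minimize these majorants in turn, in the spirit of the local linear approximation of Zou and Li (2008).

**Algorithm 1.** Choose any $\beta^0$, a number of steps $T$ and a tolerance $\zeta\ge0$.

1. For $t=1,\dots,T$, find $z^t\in\mathcal Z_k$ that minimizes
$$F_t(z)=g(\beta(z))+\rho\,\mathcal E(z;\beta^{t-1})+\lambda N(z)$$
to within $\zeta$, and set $\beta^t=\beta(z^t)$.
2. Return $\hat z=\sum_{t=1}^T2^{t-1}z^t/(2^T-1)$ and $\hat\beta=\beta(\hat z)$.

In linear regression, optimization error enters our bounds only through
$$r_T(b)=2\zeta+\frac{\rho\|\beta^0-b\|^2}{2^T-1},$$
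so logarithmically many steps suffice.

Any local minimizer $z$ of $J$ is a fixed point of the iteration. Indeed, it is a local minimizer of the convex function $J+\rho\|\beta(\cdot)-\beta(z)\|^2$, and hence a global one. Starting at $\beta(z)$ with $\zeta=0$ and letting $T\to\infty$ shows that our linear regression bounds hold for every local minimizer, with $r_T=0$.

### 4.2 Solving one step

For $g(\beta)=\|y-X\beta\|_n^2$, each step is a second-order cone program. It can also be reduced to a problem in $w$ alone. Put
$$G=X^\top X/n,\qquad v=X^\top y/n+\rho\beta^{t-1},\qquad W=\sum_A\frac{w_A}{|A|}\mathbf 1_A\mathbf 1_A^\top .$$
For fixed $w$, minimizing over $c$ is a ridge regression. Its solution takes $c_A$ to be the mean over $A$ of $(GW+\rho I)^{-1}v$. Up to a constant, the minimum is
$$\lambda\sum_Aw_A-v^\top W(GW+\rho I)^{-1}v .$$
This function of $w$ is convex, with partial derivatives $\lambda-\rho|A|c_A^2$. It is Lipschitz, because $0\preceq W\preceq I$ implies $\|(GW+\rho I)^{-1}\|\le\rho^{-1}(1+\|G\|/\rho)$.

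The feasible weights form an explicitly described polytope. The ellipsoid method therefore solves each step in time polynomial in the input size and $\log(1/\zeta)$ (Grötschel, Lovász and Schrijver, 1988). The logistic steps of Section 5.4 are likewise Lipschitz convex programs over a polytope.

### 4.3 Reporting aggregated features

The vector $\hat\beta$ may take many distinct values. To obtain a small number of aggregated features, we use the rounding scheme of Kleinberg and Tardos (2002). Give each group an independent exponential clock of rate $w_A$. Assign each feature to the first group to ring among those containing it, and give the feature that group's value. Call the resulting vector $\tilde\beta$.

**Proposition 4.1.** *For every fractional aggregation $z$ and every $b$, we have $\mathbb E\|\tilde\beta-b\|^2=\mathcal E(z;b)$. The expected number of groups used is at most $(1+\log p)N(z)$.*

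Each reported group is a candidate with the earlier candidates removed. By Section 2, an efficient method cannot always return a smallest aggregating set unless P = NP. Theorem 5.2 shows that ours returns the true one when the effects are separated.

## 5 Statistical properties

### 5.1 Preliminaries

For integers $1\le m\le L$, define
$$h(m)=\begin{cases}m&\text{if $\mathcal G$ is a forest,}\\ m\log(eL/m)&\text{otherwise.}\end{cases}$$
The Gaussian width of $S\subset\mathbb R^p$ is $\Gamma(S)=\mathbb E\sup_{v\in S}\langle\xi,v\rangle$, where $\xi\sim N(0,I_p)$.

The relaxation can be much larger than the convex hull of the aggregating sets. The next lemma shows that its error directions, once normalized by the discrepancy, obey the same complexity bound as the exhaustive search.

**Lemma 5.1.** *For any $b\in\mathbb R^p$, the set*
$$S_m(b)=\Big\{\frac{\beta(z)-b}{\sqrt{\mathcal E(z;b)}}:\ z\in\mathcal Z_m,\ \mathcal E(z;b)>0\Big\}\cup\{0\}$$
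*lies in the unit ball and satisfies $\Gamma(S_m(b))^2\le12\,h(m)$.*

In Sections 5.2 and 5.3, $y=X\beta^*+\epsilon$ and $g(\beta)=\|y-X\beta\|_n^2$.

**Assumption 5.1 (Design).** The rows of $X$ are independent copies of $\Sigma^{1/2}\tilde x$. The vector $\tilde x$ is centered and isotropic with sub-Gaussian norm at most $\psi$, and $\kappa I\preceq\Sigma\preceq I$ for some $\kappa>0$.

**Assumption 5.2 (Noise).** The vector $\epsilon$ is independent of $X$ and has independent, centered, $\sigma$-sub-Gaussian entries.

Below, $C$ and $C_0$ depend only on $\psi$, and $C_0$ is sufficiently large.

### 5.2 Prediction and estimation error bounds for linear regression

The first theorem places no assumption on $\beta^*$.

**Theorem 5.1.** *Suppose Assumptions 5.1 and 5.2 hold. Let $u\ge1$, $0<\rho\le\kappa/12$ and $n\ge C_0\{h(k)+u\}/\rho$. Fix an aggregating set $\mathcal B$ with $|\mathcal B|\le k$ and a vector $\bar\beta\in\mathcal V_{\mathcal B}$. With probability at least $1-Ce^{-u}$, every output of Algorithm 1 satisfies*
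$$\|X(\hat\beta-\beta^*)\|_n^2+\frac\rho2\,\mathcal E(\hat z;\bar\beta)+\frac\lambda2N(\hat z)\le\|X(\bar\beta-\beta^*)\|_n^2+\lambda|\mathcal B|+\eta+r_T(\bar\beta),$$
*in each of the following cases:*

*(a) $\lambda=0$ and $\eta=C\sigma^2\{h(k)+u\}/(\rho n)$;*

*(b) $\lambda\ge C_0\sigma^2h(1)/(\rho n)$ and $\eta=C\sigma^2u/(\rho n)$.*

Case (a) does not require knowledge of $\sigma$. Case (b) adapts to the number of groups, with $k$ serving only as a cap. In both cases the approximation error has coefficient one.

Taking $\bar\beta=\beta^*$ and using (3.1) and Proposition 4.1 gives the following.

**Corollary 5.1.** *In Theorem 5.1(a), suppose $\beta^*\in\mathcal V_{\mathcal B}$ with $|\mathcal B|=K$. Take $k=K$ and $\rho=\kappa/12$. With probability at least $1-Ce^{-u}$,*
$$\|\hat\beta-\beta^*\|^2\le\frac{C\sigma^2\{h(K)+u\}}{\kappa^2n}+\frac{24}{\kappa}\,r_T(\beta^*).$$
*On the same event, in expectation over the rounding, $\tilde\beta$ satisfies the same bound and uses at most $K(1+\log p)$ groups.*

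For fixed $\kappa$, this matches Proposition 2.1. When $\sigma=0$, it gives recovery to arbitrary accuracy from order $K\log(eL/K)$ observations.

For a forest, the rate is $\sigma^2K/n$, as if the groups were known. The estimation bound of FMZ, which is proved for fixed designs under a restricted eigenvalue condition, grows with $\log p$ and with the size of the largest clade.

### 5.3 Group selection for linear regression

Let $\beta^*\in\mathcal V_{\mathcal B^*}$ with $|\mathcal B^*|=K\le k$. Let $\hat\beta_{\rm als}$ be the least squares estimator over $\mathcal V_{\mathcal B^*}$, and let $z_{\rm als}$ be the corresponding aggregation, whose weights are the indicator of $\mathcal B^*$. Write $m_A$ for the number of groups of $\mathcal B^*$ that meet $A$.

**Assumption 5.3 (Separation).** For every $A\in\mathcal G$, $\ \|D_A\beta^*\|^2\ge\delta^2(m_A-1)$.

It suffices that the $K$ effects differ pairwise by at least $\sqrt2\,\delta$.

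**Theorem 5.2.** *Suppose Assumptions 5.1–5.3 hold. Let $u\ge1$, $0<\rho\le\kappa/12$ and $\lambda>0$ satisfy*
$$n\ge\frac{C_0\{k\log(eL)+u\}}{\rho},\qquad \frac{C_0\sigma^2\{\log(eL)+u\}}{\rho n}\le\lambda\le\frac{\rho\delta^2}{16}.$$
*With probability at least $1-Ce^{-u}$, both of the following hold.*

*(a) The aggregation $z_{\rm als}$ is the global minimizer of (3.2) and its only local minimizer.*

*(b) Whenever $r_T(\hat\beta_{\rm als})<\lambda/(4p)$, the output of Algorithm 1 satisfies $\{A:\hat w_A>1/2\}=\mathcal B^*$.*

This is a strong oracle property in the sense of Fan, Xue and Zou (2014). The idea of controlling all local minimizers through restricted curvature follows Loh and Wainwright (2015). No irrepresentable condition is needed.

Under the hypotheses of the theorem, a confidence interval that is valid for known groups can be applied to the selected groups. Its coverage falls by at most $Ce^{-u}$. The order $\delta^2\asymp\sigma^2\log(eL)/n$ cannot be lowered for general lists; see Appendix A.1.

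### 5.4 Excess risk bound for logistic regression

Assumption 5.1 is poorly suited to rare features. We now let $(x_i,y_i)$ be independent copies of $(x,y)$, where $x$ has nonnegative entries summing to one and $P(y=1\mid x)=1/(1+e^{-x^\top\beta^*})$. Put
$$g(\beta)=\frac1n\sum_{i=1}^n\big\{\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\big\},\qquad \mathcal R(\beta)=\mathbb Eg(\beta)-\mathbb Eg(\beta^*).$$
Let $s=\mathbb Ex$ be the mean abundances and $\hat s=n^{-1}\sum_ix_i$ their sample version. Write $\|v\|_s^2=\sum_js_jv_j^2$.

**Assumption 5.4 (Compositional design).** There is a $\kappa>0$ such that $\mathbb E(x^\top v)^2\ge\kappa\|v\|_s^2$ for all $v$.

Jensen's inequality gives $\mathbb E(x^\top v)^2\le\|v\|_s^2$, so $\kappa\le1$. For a Dirichlet vector with total concentration $\alpha_0$,
$$\mathbb E(x^\top v)^2=\frac{\|v\|_s^2+\alpha_0(s^\top v)^2}{1+\alpha_0}.$$
The assumption then holds with $\kappa=1/(1+\alpha_0)$, whatever the abundances. It also holds with $\kappa=1/m$ for the proportions of $m$ multinomial reads from a random composition with any distribution.

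**Theorem 5.3.** *Suppose Assumption 5.4 holds. Let $\beta^*\in\mathcal V_{\mathcal B}$ with $|\mathcal B|\le k$, and $\|\beta^*\|_\infty\le M$. Run Algorithm 1 with $\beta^0=0$, $\lambda=0$ and $0<\rho\le\kappa e^{-M}/48$. In doing so, use $\|\cdot\|_{\hat s}$ in the definition of $\mathcal E$, and impose $|c_A|\le M$. Then, for an absolute constant $C$,*
$$\mathbb E\,\mathcal R(\hat\beta)\le\frac{Ck\log(eL)}{\rho n}+2\zeta+\frac{2\rho M^2}{2^T-1}.$$

The bound does not involve $\min_js_j$. It applies even when most features never occur in the sample.

## Appendix: Proofs

### A.1 Proof of Proposition 2.1

Divide the features into $K/2$ blocks, each a copy of $\mathbb F_2^d$. Let $\mathcal G$ consist of the affine hyperplanes of all blocks, so that $L=K(q-1)$. To a word $\mathbf a=(a_1,\dots,a_{K/2})$ of nonzero elements of $\mathbb F_2^d$, associate
$$\beta_{\mathbf a}=\alpha q^{-1/2}(\chi_{a_1},\dots,\chi_{a_{K/2}}).$$
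Each such vector is constant on the groups of an aggregating set of size $K$. Characters are orthogonal, so $\|\beta_{\mathbf a}-\beta_{\mathbf a'}\|^2$ is $2\alpha^2$ times the Hamming distance between the words.

The Varshamov–Gilbert bound gives at least $\max(3,e^{c_1K\log q})$ words at pairwise distance at least $K/4$, for an absolute $c_1>0$. The corresponding squared distances are at least $\alpha^2K/2$. The Kullback–Leibler divergences between the laws of $(X,y)$ are at most $n\alpha^2K/(2\sigma^2)$. Fano's inequality proves the claim when $\alpha^2$ is a small multiple of $\sigma^2\log(q)/n$.

For $K=2$, these vectors have distinct aggregating sets and satisfy Assumption 5.3 with $\delta^2=\alpha^2/2$. Fano's inequality then also bounds the probability of selecting the wrong set away from zero. This justifies the last remark of Section 5.3. ∎

### A.2 Proofs of Propositions 3.1 and 3.2

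A finite convex penalty recovers $\chi_a$ only if one of its subgradients at $\chi_a$ lies in the row space of $X$. On each $A\in\mathcal G$, exactly three nontrivial characters are constant, and the others sum to zero.

*Proposition 3.1.* The penalty $\Omega_{\rm lat}$ is the support function of
$$\{v:\ \langle v,\mathbf 1_{[p]}\rangle=0,\ |\langle v,\mathbf 1_A\rangle|\le1\text{ for all }A\}.$$
This set contains $4\chi_a/p$, and $\chi_a$ is a signed sum of four indicators. Hence $\Omega_{\rm lat}(\chi_a)=4$.

Every $A$ on which $\chi_a$ is constant occurs in such a signed sum. For any subgradient $v$, the number $\langle v,\mathbf 1_A\rangle$ must therefore equal the value of $\chi_a$ on $A$. These indicators are the functions $(1\pm\chi_a)(1\pm\chi_b)/4$ with $b\notin\{0,a\}$, and they span $\mathbb R^p$. So $4\chi_a/p$ is the only subgradient. For $n<p$, it lies in the row space with probability zero.

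*Proposition 3.2.* Normalize so that $\sum_A\omega_A=1$. By averaging over $a$, there is an $a\ne0$ such that the groups on which $\chi_a$ is constant have total weight $\omega_0\le3/(p-1)$. Every subgradient at $\chi_a$ is within distance $\omega_0$ of
$$v_0=\sum_{A:\,D_A\chi_a\ne0}\omega_A\frac{(\chi_a)_A}{\sqrt{p/4}},\qquad\text{and}\qquad\|v_0\|\ge\frac{\langle v_0,\chi_a\rangle}{\sqrt p}=\frac{1-\omega_0}2 .$$
Draw a unit vector $v$ uniformly from the kernel of $X$. Unconditionally, $v$ is uniform on the sphere. Recovery implies
$$\frac{|\langle v,v_0\rangle|}{\|v_0\|}\le\frac{2\omega_0}{1-\omega_0}\le\frac6{p-4}.$$
A coordinate of $v$ has density at most $C\sqrt p$, which gives the bound. ∎

### A.3 Proof of Proposition 4.1

Feature $j$ joins a group $A\ni j$ with probability $w_A$, which gives the identity.

Realize the clocks as the first points of independent Poisson processes. Their total rate is $N(z)$. Each feature is assigned after an exponential time of rate one. The time at which all features are assigned is a stopping time with mean at most $\int_0^\infty\min(1,pe^{-t})\,dt=1+\log p$. By optional stopping, the expected number of rings up to that time is at most $(1+\log p)N(z)$. ∎

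### A.4 Proof of Lemma 5.1

The first claim follows from (3.1). For the second, the partition constraint gives $b=\sum_Aw_Ab_A$, and so
$$\beta(z)-b=\sum_Aw_A\,(c_A\mathbf 1_A-b_A).\tag{A.1}$$
Each term in parentheses lies in the span of $\mathbf 1_A$ and $b_A$, which does not depend on $z$. Let $Y_A$ be the squared norm of the projection of $\xi$ onto this span. It is chi-squared with at most two degrees of freedom. By Cauchy–Schwarz,
$$\langle\xi,\beta(z)-b\rangle^2\le\mathcal E(z;b)\sum_Aw_AY_A .$$
It therefore suffices to bound the expected supremum of $\sum_Aw_AY_A$ over $\mathcal Z_m$, which we may assume is nonempty.

*General lists.* Since $w_A\le1$, for $\tau\ge0$ we have
$$\sum_Aw_AY_A\le\tau m+\sum_A(Y_A-\tau)_+ .$$
Also $\mathbb E(Y_A-\tau)_+\le2e^{-\tau/2}$. Taking $\tau=2\log(L/m)$ gives the bound $2m\log(eL/m)$.

*Forests.* For $U$ uniform on $(0,1]$, select the groups $A$ for which
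$$\sum_{A'\supsetneq A}w_{A'}<U\le\sum_{A'\supseteq A}w_{A'} .$$
The groups containing a given feature form a chain of total weight one. So the selection is an aggregating set, and it contains $A$ with probability $w_A$. Consequently,
$$\sum_Aw_AY_A\le\tau m+Z,\qquad Z=\max_{\mathcal B}\sum_{A\in\mathcal B}(Y_A-\tau).$$

There are at most $4^r$ aggregating sets of size $r$. To see this, note that the groups of such a set and their ancestors form a forest with $r$ leaves. It contains every root of $\mathcal G$, and each of its internal nodes keeps all its children, of which there are at least two. It thus has fewer than $2r$ nodes. Recording in depth-first order which nodes are leaves determines the set.

The $Y_A$ are independent across disjoint groups, and $\mathbb Ee^{Y_A/4}\le2$. For $\tau=4\log16<12$,
$$\mathbb Ee^{Z/4}\le\sum_{r\ge1}(8e^{-\tau/4})^r=1 .$$
Hence $\mathbb EZ\le0$, which gives the bound $12m$. ∎

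### A.5 Proof of Theorem 5.1

We use two known inequalities. Let $S$ be a fixed subset of the unit ball that contains $0$, and let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u}$:
$$\sup_{v\in S}\big|\,\|Xv\|_n-\|\Sigma^{1/2}v\|\,\big|\le C\,\frac{\Gamma(S)+\sqrt u}{\sqrt n},\tag{A.2}$$
$$\sup_{v\in S}|\langle\epsilon,Xv\rangle_n|\le C\|\epsilon\|_n\frac{\Gamma(S)+\sqrt u}{\sqrt n}.\tag{A.3}$$
The first is the matrix deviation inequality of Liaw et al. (2017), together with $\Gamma(\Sigma^{1/2}S)\le\Gamma(S)$. The second is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), applied conditionally on $\epsilon$ to the sub-Gaussian vector $X^\top\epsilon$.

We also need a deterministic inequality for one step.

**Lemma A.1.** *Let $y=\mu+\tilde\epsilon$ be any decomposition, and let $\bar\beta\in\mathcal V_{\mathcal B}$ with $|\mathcal B|\le k$. Put*
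$$R(\beta)=\|X\beta-\mu\|_n^2,\qquad Q(\Delta)=\tfrac12\|X\Delta\|_n^2-2\langle\tilde\epsilon,X\Delta\rangle_n,\qquad\Delta_t=\beta^t-\bar\beta .$$
*Then*
$$R(\beta^t)-R(\bar\beta)+Q(\Delta_t)+\rho\,\mathcal E(z^t;\bar\beta)+\lambda\{N(z^t)-|\mathcal B|\}\le\rho\|\Delta_t\|^2+\rho\|\Delta_{t-1}\|^2+2\zeta .$$

*Proof.* Let $\bar z$ have unit weights on $\mathcal B$ and the values of $\bar\beta$. Comparing $z^t$ with the midpoint of $z^t$ and $\bar z$ gives
$$F_t(z^t)-\zeta\le\tfrac12F_t(z^t)+\tfrac12F_t(\bar z)-\tfrac14\|X\Delta_t\|_n^2 .$$
By (3.1),
$$\mathcal E(\bar z;\beta^{t-1})=\|\Delta_{t-1}\|^2,\qquad\mathcal E(z^t;\beta^{t-1})\ge V(z^t)=\mathcal E(z^t;\bar\beta)-\|\Delta_t\|^2 .$$
Finally, $g(\beta^t)-g(\bar\beta)=R(\beta^t)-R(\bar\beta)-2\langle\tilde\epsilon,X\Delta_t\rangle_n$. Substituting these three relations proves the lemma. ∎

To prove the theorem, take $\mu=X\beta^*$ and $\tilde\epsilon=\epsilon$. Apply (A.2) to $S_k(\bar\beta)$. For each $m\le k$, apply (A.3) to $S_m(\bar\beta)$ with $u+m$ in place of $u$. Also, $\|\epsilon\|_n\le C\sigma$ except with probability $e^{-n}\le e^{-u}$. All these events hold together with probability at least $1-Ce^{-u}$, and we work on their intersection.

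For $z\in\mathcal Z_k$, write $\Delta=\beta(z)-\bar\beta$ and $\mathcal E=\mathcal E(z;\bar\beta)$. By Lemma 5.1 and the condition on $n$, the right side of (A.2) is at most $\sqrt{\rho/2}$. Hence $\sqrt\kappa\|\Delta\|\le\|X\Delta\|_n+\sqrt{\rho\mathcal E/2}$. Squaring and using $\kappa\ge12\rho$ gives
$$\tfrac12\|X\Delta\|_n^2\ge3\rho\|\Delta\|^2-\tfrac\rho4\mathcal E.\tag{A.4}$$
If $N(z)\le m\le k$, then (A.3), Lemma 5.1 and $m\le h(m)$ give
$$2|\langle\epsilon,X\Delta\rangle_n|\le C\sigma\sqrt{\frac{\mathcal E\,\{h(m)+u\}}n}\le\frac\rho4\mathcal E+\frac{C\sigma^2\{h(m)+u\}}{\rho n}.$$
In case (a), take $m=k$. In case (b), take $m=\lceil N(z)\rceil$, so that $h(m)\le2N(z)h(1)$. In both cases,
$$Q(\Delta)\ge3\rho\|\Delta\|^2-\tfrac\rho2\mathcal E-\tfrac\lambda2N(z)-\eta .$$

Define the convex function $\Phi(z)=R(\beta(z))+\frac\rho2\mathcal E(z;\bar\beta)+\frac\lambda2N(z)$. Lemma A.1 now yields
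$$\Phi(z^t)+2\rho\|\Delta_t\|^2\le R(\bar\beta)+\lambda|\mathcal B|+\eta+2\zeta+\rho\|\Delta_{t-1}\|^2.\tag{A.5}$$
Multiply by $2^{t-1}$ and sum over $t$. The terms in $\|\Delta_t\|^2$ telescope. Dividing by $2^T-1$ and applying Jensen's inequality gives
$$\Phi(\hat z)\le R(\bar\beta)+\lambda|\mathcal B|+\eta+r_T(\bar\beta).\qquad∎$$

### A.6 Proof of Theorem 5.2

We apply Lemma A.1 with $\bar\beta=\hat\beta_{\rm als}$ and $\mu=X\hat\beta_{\rm als}$, so that $\tilde\epsilon$ is the oracle residual. This center depends on the data, and exact selection allows no additive remainder. The curvature and noise bounds must therefore be proved anew.

**Notation.** Put $\Lambda=\log(eL)+u$. For $z\in\mathcal Z_k$, write
$$\Delta=\beta(z)-\hat\beta_{\rm als},\qquad\mathcal E=\mathcal E(z;\hat\beta_{\rm als}),\qquad N=N(z),\qquad N'=N'(z)=\sum_Aw_Am_A .$$
Sums over $(A,B)$ run over the at most $L^2$ intersecting pairs with $A\in\mathcal G$ and $B\in\mathcal B^*$. Let $\hat c_B$ be the value of $\hat\beta_{\rm als}$ on $B$. Set
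$$f_{AB}=\frac{|A\cap B|}{|B|},\qquad\phi_{AB}=\mathbf 1_{A\cap B}-f_{AB}\mathbf 1_B,$$
so that $\|\phi_{AB}\|^2=|A\cap B|(1-f_{AB})$. By (A.1),
$$\Delta=\sum_{(A,B)}w_A(c_A-\hat c_B)\mathbf 1_{A\cap B},\qquad\mathcal E=\sum_{(A,B)}w_A(c_A-\hat c_B)^2|A\cap B|.\tag{A.6}$$
Since $\sum_Aw_Af_{AB}=1$ for each $B$,
$$N'-K=\sum_{(A,B)}w_A(1-f_{AB})\ge0.\tag{A.7}$$

**Step 1: an event for the design.** Let $S^{(1)}$ be the symmetric convex hull of the unit vectors in the directions $\mathbf 1_{A\cap B}$ and $\phi_{AB}\neq0$. Let $S^{(2)}$ be the convex hull of $S_k(\beta^*)$, and let $S^{(3)}$ be the unit ball of $\mathcal V_{\mathcal B^*}$. Define the deterministic set
$$S=\{v:\|v\|\le1\}\cap\big(\sqrt{2k}\,S^{(1)}+2S^{(2)}+S^{(3)}\big).$$
Lemma 5.1 and the Gaussian maximal inequality give $\Gamma(S)^2\le Ck\log(eL)$. By (A.2), with probability at least $1-2e^{-u}$,
$$\big|\,\|Xv\|_n-\|\Sigma^{1/2}v\|\,\big|\le\sqrt{\rho/2}\qquad\text{for all }v\in S.\tag{A.8}$$
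In particular, $\|X\phi_{AB}\|_n\le2\|\phi_{AB}\|$ for all pairs, and $\|Xv\|_n\ge\sqrt\kappa\|v\|/2$ on $\mathcal V_{\mathcal B^*}$. Condition on such an $X$.

**Step 2: an event for the noise.** The error $e=\hat\beta_{\rm als}-\beta^*$ is a linear image of $\epsilon$, under a map of norm at most $2/\sqrt{\kappa n}$ and rank $K$. The map $\epsilon\mapsto D_Ae$ obeys the same norm bound and has rank $m_A-1$.

For a matrix $H$ of rank $r$, a covering argument gives $\|H\epsilon\|^2\le C\sigma^2\|H\|^2(r+t)$ with probability at least $1-e^{-t}$. Our hypotheses imply $\delta^2\ge16C_0\sigma^2\Lambda/(\kappa n)$. Taking $t=\Lambda$ and a union bound, we get with probability at least $1-Ce^{-u}$ that
$$\|e\|^2\le\frac{\delta^2K}4,\qquad\|D_Ae\|^2\le\frac{\delta^2(m_A-1)}4\quad\text{for all }A.\tag{A.9}$$
The residual $\tilde\epsilon$ is an orthogonal projection of $\epsilon$. Another union bound gives, with the same probability,
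$$|\langle\tilde\epsilon,X\phi_{AB}\rangle_n|\le\nu\|\phi_{AB}\|\quad\text{for all }(A,B),\qquad\nu^2=C\sigma^2\Lambda/n.\tag{A.10}$$
The rest of the proof is deterministic.

**Step 3: curvature.** We claim that $\Delta/\sqrt{\mathcal E}\in S$ whenever $\mathcal E>0$. Its norm is at most one by (3.1).

If $N'\le2k$, Cauchy–Schwarz gives
$$\sum_{(A,B)}w_A|c_A-\hat c_B|\sqrt{|A\cap B|}\le\sqrt{\mathcal EN'}\le\sqrt{2k\mathcal E}.$$
So $\Delta/\sqrt{\mathcal E}\in\sqrt{2k}\,S^{(1)}$ by (A.6).

If $N'>2k$, put $\mathcal E^*=\mathcal E(z;\beta^*)$. Assumption 5.3 and (A.9) give
$$\mathcal E^*\ge\delta^2(N'-N)>\delta^2k\ge4\|e\|^2 .$$
By (3.1), the map $b\mapsto\sqrt{\mathcal E(z;b)}$ is 1-Lipschitz. Therefore $\sqrt{\mathcal E}\ge\sqrt{\mathcal E^*}/2\ge\|e\|$. Writing $\Delta=\{\beta(z)-\beta^*\}-e$ shows that $\Delta/\sqrt{\mathcal E}\in2S^{(2)}+S^{(3)}$.

This proves the claim. By (A.8), inequality (A.4) now holds with the new center, for every $z\in\mathcal Z_k$.

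**Step 4: the noise term.** The normal equations give $\langle\tilde\epsilon,X\mathbf 1_B\rangle=0$ for $B\in\mathcal B^*$. When computing $\langle\tilde\epsilon,X\Delta\rangle_n$ from (A.6), we may therefore replace $\mathbf 1_{A\cap B}$ by $\phi_{AB}$. Then (A.10), Cauchy–Schwarz and (A.7) give
$$2|\langle\tilde\epsilon,X\Delta\rangle_n|\le2\nu\sqrt{\mathcal E(N'-K)}\le\frac\rho4\mathcal E+\frac\lambda2(N'-K),$$
because $\lambda\ge8\nu^2/\rho$.

**Step 5: conclusion.** Assumption 5.3 and (A.9) imply $\|D_A\hat\beta_{\rm als}\|^2\ge\delta^2(m_A-1)/4$. Hence
$$\lambda(N'-N)\le\frac{4\lambda}{\delta^2}\,\mathcal E\le\frac\rho4\mathcal E.\tag{A.11}$$
Define the nonnegative convex function $\Psi(z)=\frac\rho4\mathcal E+\frac\lambda2(N'-K)$. Steps 3 and 4, together with (A.11), give
$$Q(\Delta)+\rho\mathcal E+\lambda(N-K)\ge3\rho\|\Delta\|^2+\Psi(z).\tag{A.12}$$
By Lemma A.1,
$$\Psi(z^t)+2\rho\|\Delta_t\|^2\le\rho\|\Delta_{t-1}\|^2+2\zeta .$$
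Telescoping as after (A.5) gives $\Psi(\hat z)\le r_T(\hat\beta_{\rm als})$.

A group outside $\mathcal B^*$ either meets several true groups or is a proper subset of one. Groups of the first kind have total weight at most $N'-N$. Groups of the second kind have $1-f_{AB}\ge1/p$, so by (A.7) their total weight is at most $p(N'-K)$. With (A.11), this gives
$$\sum_{A\notin\mathcal B^*}w_A\le\frac{2p}{\lambda}\Psi(z).$$
By the partition constraint, the left side also bounds $1-w_B$ for each $B\in\mathcal B^*$. This proves (b).

A local minimizer has $\Psi(z)=0$ by Section 4.1, so it equals $z_{\rm als}$. Finally, (3.1) and (A.12) give
$$J(z)-J(z_{\rm als})\ge Q(\Delta)+\rho(\mathcal E-\|\Delta\|^2)+\lambda(N-K)\ge0,$$
so $z_{\rm als}$ is a global minimizer. This proves (a). ∎

### A.7 Proof of Theorem 5.3

Let $\mathcal U=\{c\mathbf 1_A-\beta^*_A:\ A\in\mathcal G,\ |c|\le M\}\cup\{0\}$.

**Lemma A.2.** *Let $x_1',\dots,x_n'$ be independent random vectors in the simplex, each with mean $s$. Let $\xi=n^{-1}\sum_i\varepsilon_ix_i'$, where the $\varepsilon_i$ are independent random signs. For $0<\alpha\le1/(2M)$, the variable*
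$$Z_\alpha=\sup_{v\in\mathcal U}\{\langle\xi,v\rangle-\alpha\|v\|_s^2\}$$
*satisfies $\mathbb EZ_\alpha\le C\log(eL)/(\alpha n)$.*

*Proof.* Fix $v$ with $\|v\|_\infty\le2M$. We have $\cosh t\le1+t^2$ for $|t|\le1$, and $\mathbb E\langle x_i',v\rangle^2\le\|v\|_s^2$. Hence $\mathbb E\exp(\alpha\varepsilon_i\langle x_i',v\rangle)\le\exp(\alpha^2\|v\|_s^2)$, and Markov's inequality gives
$$P\{\langle\xi,v\rangle-\alpha\|v\|_s^2>t\}\le e^{-\alpha nt}.\tag{A.13}$$

Write $c\mathbf 1_A-\beta_A^*=v_A^0+a\mathbf 1_A$, where $v_A^0$ corresponds to taking $c$ equal to the $s$-weighted mean of $\beta^*$ on $A$. (If $s$ vanishes on $A$, take this mean to be zero.) The two parts are orthogonal for $\|\cdot\|_s$, and each has sup-norm at most $2M$. Inequality (A.13) applies directly to $v_A^0$.

For $t>0$, the supremum of $a\langle\xi,\mathbf 1_A\rangle-\alpha a^2\|\mathbf 1_A\|_s^2$ over $0<a\le2M$ exceeds $t$ exactly when
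$$\langle\xi,\mathbf 1_A\rangle>\min_{0<a\le2M}\big(t/a+\alpha a\|\mathbf 1_A\|_s^2\big).$$
The minimizing $a$ is deterministic, so (A.13) applies to this event too. Negative values of $a$ are treated in the same way. Thus $P(Z_\alpha>2t)\le3Le^{-\alpha nt}$, and integration completes the proof. ∎

We turn to the theorem. For feasible $z$, put $\beta=\beta(z)$ and $\Delta=\beta-\beta^*$. Let $\mathcal E_s$ and $\mathcal E_{\hat s}$ be the discrepancies of $z$ from $\beta^*$ in the two weighted norms.

The second derivative of the logistic loss is at least $e^{-M}/4$ on $[-M,M]$. Therefore
$$\mathcal R(\beta)\ge\frac{\kappa e^{-M}}8\|\Delta\|_s^2\ge6\rho\|\Delta\|_s^2.\tag{A.14}$$
Define the following suprema over feasible $z$:
$$\begin{aligned}
\eta_1&=\sup\big\{\mathcal R(\beta)-g(\beta)+g(\beta^*)-\rho\mathcal E_s/3\big\},\\
\eta_2&=\sup\big\{3\rho(\|\Delta\|_{\hat s}^2-\|\Delta\|_s^2)-\rho\mathcal E_s/3\big\},\\
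\eta_3&=\sup\big\{\rho(\mathcal E_s-\mathcal E_{\hat s})-\rho\mathcal E_s/3\big\}.
\end{aligned}$$

Identity (3.1) also holds for weighted norms. Comparing $z^t$ with the true aggregation gives
$$g(\beta^t)-g(\beta^*)+\rho\{\mathcal E_{\hat s}(z^t)-\|\Delta_t\|_{\hat s}^2\}\le\rho\|\Delta_{t-1}\|_{\hat s}^2+\zeta .$$
Add the three inequalities that define the $\eta_j$, evaluated at $z^t$, and use (A.14). This yields
$$\tfrac12\mathcal R(\beta^t)+2\rho\|\Delta_t\|_{\hat s}^2\le\rho\|\Delta_{t-1}\|_{\hat s}^2+\eta_1+\eta_2+\eta_3+\zeta .$$
Telescoping, convexity of $\mathcal R$ and $\|\Delta_0\|_{\hat s}\le M$ give
$$\mathcal R(\hat\beta)\le2(\eta_1+\eta_2+\eta_3)+2\zeta+\frac{2\rho M^2}{2^T-1}.$$

It remains to bound the $\mathbb E\eta_j$. We use symmetrization and the contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5). The latter states that, for 1-Lipschitz functions $\varphi_i$ and any deterministic offset $\pi$,
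$$\mathbb E\sup_v\Big\{\sum_i\varepsilon_i\varphi_i(t_i(v))-\pi(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\varepsilon_it_i(v)-\pi(v)\Big\}.$$

The logistic loss is 1-Lipschitz. Taking $x_i'=x_i$ and using (A.1), we obtain
$$\mathbb E\eta_1\le\mathbb E\sup_z\{2\langle\xi,\Delta\rangle-\rho\mathcal E_s/3\}\le2k\,\mathbb EZ_{\rho/6}.$$

Both $\eta_2$ and $\eta_3$ are convex functions of $\hat s$. By Jensen's inequality, their expectations can only increase if each $x_i$ is replaced by a random coordinate vector $x_i'$ with conditional mean $x_i$. After this replacement, $\|v\|_{\hat s}^2=n^{-1}\sum_i\langle x_i',v\rangle^2$. The square function is $4M$-Lipschitz on $[-2M,2M]$, so symmetrization and contraction give
$$\mathbb E\eta_2\le\mathbb E\sup_z\{24M\rho\langle\xi,\Delta\rangle-\rho\mathcal E_s/3\}\le24M\rho k\,\mathbb EZ_{1/(72M)},$$
$$\mathbb E\eta_3\le\rho k\,\mathbb E\sup_{v\in\mathcal U}\big\{\|v\|_s^2-\|v\|_{\hat s}^2-\|v\|_s^2/3\big\}\le8M\rho k\,\mathbb EZ_{1/(24M)}.$$
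Since $M\rho\le1$, Lemma A.2 bounds each of the three expectations by $Ck\log(eL)/(\rho n)$. ∎

## References

Balas, E. and Padberg, M. W. (1976). Set partitioning: a survey. *SIAM Review* 18.

Baraniuk, R. G., Cevher, V., Duarte, M. F. and Hegde, C. (2010). Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49.

Chatterjee, S. and Goswami, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

Corillon, M., Smeekes, S. and Wilms, I. (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

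Davenport, M. A., Needell, D. and Wakin, M. B. (2013). Signal space CoSaMP for sparse recovery with redundant dictionaries. *IEEE Trans. Inform. Theory* 59.

Dong, H., Chen, K. and Linderoth, J. (2015). Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Fu, J., Molstad, A. J. and Zou, H. (2025). A direct approach to tree-guided feature aggregation for high-dimensional regression. arXiv:2507.19650.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61.

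Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49.

Li, G., Li, Y. and Chen, K. (2023). It's all relative: regression analysis with compositional predictors. *Biometrics* 79.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16.

Manage, S., Wang, Y. S. and Wells, M. T. (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

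She, Y. (2010). Sparse regression with exact clustering. *Electron. J. Stat.* 4.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, S. and Fan, Z. (2021). Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. *J. R. Stat. Soc. B* 83.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36.
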